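\documentclass[runningheads,a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{{\sf E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rev}{rev}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{col}{Corollary}

\begin{document}

\mainmatter

\title{On mixing at all temperatures in Markov random fields with ordinal attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On mixing at all temperatures}
\institute{}
\maketitle

\begin{abstract}
We study the Glauber dynamics of pairwise Markov random fields with $m$ ordered attribute values and interaction $|x-y|^p$, $1\leq p\leq 2$, and ask when rapid mixing needs no condition on the temperature. The answer depends on the parity of $m$. First, we prove that for odd $m$ the dynamics mixes in polynomial time from a typical configuration, at every temperature and on every graph of bounded degree. This is false for every even $m$. Then, for odd $m$, we determine the families of bounded-degree vertex-transitive graphs on which worst-case mixing and monotone perfect simulation take polynomial time at every temperature. They are those which contain, for every $\delta>0$, a set of $O(\log n)$ vertices with boundary-to-volume ratio at most $\delta$.
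\end{abstract}

\section{Introduction}

Markov random fields whose energy grows with the difference between neighbouring values are standard models for heights of interfaces, grey levels of images and ordinal attributes in social networks. The main examples are the Solid-on-Solid (SOS) model, with interaction $|x-y|$, and the quadratic model, with interaction $(x-y)^2$.

Our starting point is the work of Avrachenkov, Iskhakov and Mironov \cite{AIM}. For the quadratic model with $m$ values on a graph of maximum degree $\Delta$, they prove rapid mixing of the Glauber dynamics when the inverse temperature $\beta$ is below a bound of order $1/(\Delta m^2)$, and they construct a monotone perfect simulation. They also remark that some condition on the temperature is unavoidable in general, and ask about graphs on which it is not needed. We ask what the temperature actually obstructs in these models. Is the equilibrium itself split into parts between which the dynamics cannot move, or is the dynamics slow only because it was started badly? And on which graphs do bad starts exist?

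Specifically, we show that for odd $m$ the equilibrium is never split. At every temperature and on every graph of bounded degree, the dynamics mixes in polynomial time from almost every configuration, in the sense of the Gibbs distribution (Theorem~1). On vertex-transitive graphs, the existence of bad starts is decided by one isoperimetric quantity (Theorem~2), which also decides whether perfect simulation is efficient at all temperatures (Corollary~2). For even $m$ the first statement fails (Theorem~3).

The general methods for graphs of bounded degree, e.g., \cite{CLV,MS}, bound the worst-case mixing time, so they cannot reach low temperatures. There, mixing from special starts has been proved for particular models and graphs, see e.g., \cite{GS26,GhS}. Polynomial mixing from warm starts is known for the random field Ising model under a correlation decay assumption \cite{EEGP}. The closest work on our models concerns surfaces over $\mathbb{Z}^d$ between two walls. These were studied in \cite{BEF}, and Mihailescu and Peled \cite{MP} recently obtained results on repulsion to the middle layer and exponential decay of correlations that hold at all temperatures. On lattices, exponential decay of the influence of the boundary gives rapid mixing of monotone dynamics \cite{MO}, so we claim no novelty for tori. Our results concern arbitrary geometry, including expanders, on which the worst-case mixing time is exponential.

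Finally, we list the ideas that we borrow. Comparing walls with a quadratic potential through correlation inequalities goes back to McBryan and Spencer \cite{McS}. Monotonicity of absolute values under condition (A1) below is due to Lammers and Ott \cite{LO}. Lemma~7 is a form of Gaussian domination \cite{vEL,FP}. Lemma~5 adapts the proof by Duminil-Copin, Raoufi and Tassion \cite{DRT} of the inequality of \cite{OSSS}, and its use for tail bounds follows Hutchcroft \cite{Hut}. Feng, Guo and Zhang \cite{FGZ} also control a monotone chain by testing it against a single linear function. The main new steps are Lemma~9, which reverses clusters in polynomial time without any bound on their size, and Lemma~11.

\section{Model}

Let $G=(V,E)$ be a graph with $n\geq2$ vertices and degrees at most $\Delta$. It is convenient to centre the $m$ attribute values, so we put $M=(m-1)/2$ and $\Omega=\{-M,-M+1,\dots,M\}^V$. The values are integers exactly when $m$ is odd. The energy and the \textit{Gibbs distribution} are
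$$
H(\sigma)=\sum_{uv\in E}f(\sigma_u-\sigma_v),\qquad \pi^*(\sigma)\propto e^{-\beta H(\sigma)},\qquad\beta>0.
$$
Throughout, $f:\mathbb{Z}\to\mathbb{R}$ is even, $f(0)=0<f(1)$, and
\begin{description}
\item[(A1)] $f''(k)=f(k+1)-2f(k)+f(k-1)$ is nonnegative and nonincreasing for $k\geq0$;
\item[(A2)] for every $\beta>0$, the function $e^{-\beta f}$ is the restriction to $\mathbb{Z}$ of a characteristic function.
\end{description}
Both conditions hold for $f(k)=|k|^p$ with $1\leq p\leq2$. Indeed, $f''$ is the convolution of the distributional second derivative of $|x|^p$ with $(1-|x|)_+$, and both factors are symmetric and nonincreasing in $|x|$. Also, $e^{-\beta|x|^p}$ is the characteristic function of a stable law.

One step of the \textit{Glauber dynamics} picks a uniform vertex and resamples its value from $\pi^*$ given all other values. Let $P$ be its transition matrix and let $d_t(\sigma)=\|P^t(\sigma,\cdot)-\pi^*\|_{TV}$. The mixing times from the worst start and from a \textit{typical} start are
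$$
t_{mix}=\min\{t:\max_\sigma d_t(\sigma)\leq1/4\},\qquad
t_{typ}(\varepsilon)=\min\{t:\bar d_t\leq\varepsilon\},
$$
where $\bar d_t=\sum_\sigma\pi^*(\sigma)d_t(\sigma)$.

We order configurations coordinatewise, write $\hat M$ for the largest one, and put $F(\sigma)=\sum_v\sigma_v$. Expectations refer to $\pi^*$ unless another measure is under discussion. Constants $c,C>0$ depend only on $f,m,\beta,\Delta$ and may change from line to line.

\section{Preliminaries}

We collect here the known results used later. Since $f$ is convex, the interaction is submodular, which has the following consequences, see \cite{GHM} and \cite[Lemma~7]{AIM}.

\begin{Lemma}
Let $g,h$ be increasing functions on $\Omega$ and let $A\subset V$. Then $\Cov(g,h)\geq0$, and the functions $\E[g\,|\,\sigma_A]$ and $Pg$ are increasing. Copies of the dynamics from all starting points can be coupled so that their order is preserved.
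\end{Lemma}

If $\nu$ is stochastically smaller than $\nu'$, an ordered coupling gives
\begin{equation}\label{tv}
\|\nu-\nu'\|_{TV}\leq\nu'(F)-\nu(F).
\end{equation}
The matrix $P$ is an average of orthogonal projections in $L^2(\pi^*)$, so its spectrum lies in $[0,1]$. Its Dirichlet form is $\mathcal{E}(\phi)=\E[\phi(\phi-P\phi)]$.

Next we state Ginibre's inequality \cite{Gin}. Consider finitely many signs $s_v=\pm1$ and variables $\xi_v\in\{0,\dots,L\}$. Let $\mathcal{C}$ be the closure of the set of polynomials with nonnegative coefficients in the $s_v$ and the indicators $1_{\xi_v\geq j}$.

\begin{Lemma}
Let $h\in\mathcal{C}$, let $\rho_v$ be positive functions, and let $E'$ be a set of pairs of indices. Under the probability measure proportional to $e^h\prod_v\rho_v(\xi_v)\prod_{uv\in E'}1_{s_u=s_v}$, any two functions from $\mathcal{C}$ have nonnegative covariance.
\end{Lemma}
The factors $1_{s_u=s_v}$ are obtained from the usual statement by adding $Ks_us_v$ to $h$ and letting $K\to\infty$.

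For $g\geq0$ let $\Ent g=\E[g\ln g]-\E g\ln\E g$. The next facts hold on any finite probability space \cite{BLM}.

\begin{Lemma}
(a) $\Ent g=\Ent\E[g|\mathcal{F}]+\E\Ent(g|\mathcal{F})$ for every $\sigma$-field $\mathcal{F}$.

(b) For a product measure, $\Ent g\leq\sum_i\E\Ent(g\,|\,\mbox{all factors but the $i$-th})$.

(c) If $\E g=1$, then $\E[gh]\leq\Ent g+\ln\E e^h$ for every $h$.

(d) $\Ent g\leq\max g-\min g$.
\end{Lemma}
Part (d) follows from $\Ent g\leq\Var g/\E g$ and $\Var g\leq(\max g-\E g)(\E g-\min g)$.

We also use that a vertex lies in at most $(\Delta+1)^{2k}$ connected sets of at most $k$ vertices. Indeed, each such set is the range of a lazy walk of length $2k$.

\section{Main results}

Our first result has no condition on the temperature, and no condition on the graph except the degree bound.

\begin{Theorem}
Let $m\geq3$ be odd. For every $\beta>0$ and $\Delta$ there is $C$ such that on every graph with degrees at most $\Delta$
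$$
t_{typ}(\varepsilon)\leq(n/\varepsilon)^C\qquad\mbox{for all }\varepsilon\in(0,1).
$$
\end{Theorem}

In particular, a single run in equilibrium yields almost independent samples at polynomial intervals. The plan of the proof is as follows. By monotonicity it is enough to show that the dynamics forgets the function $F$. Since $F$ is odd, it is then enough to lead a typical $\sigma$ to $-\sigma$ through configurations that are not too unlikely. We do this by reversing the clusters of constant sign in a suitable order.

\begin{proof}
We first define the clusters, for a slightly larger family of measures. Given an integer $L\geq1$ and a positive function $\rho$, let
$$
\mu(\sigma)\propto e^{-\beta H(\sigma)}\prod_v\rho(|\sigma_v|),\qquad\sigma\in\{-L,\dots,L\}^V.
$$
Write $\sigma_v=s_v\xi_v$, where $\xi_v=|\sigma_v|$ and $s_v$ is a fair random sign if $\xi_v=0$. Put $J(x,y)=\beta(f(x+y)-f(x-y))$ for $x,y\geq0$. As in \cite{ES}, declare each edge $uv$ \textit{open} ($\omega_{uv}=1$) independently with probability $(1-e^{-J(\xi_u,\xi_v)})1_{s_u=s_v}$. The probability of $(\xi,s,\omega)$ is then a function of $\xi$ times
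\begin{equation}\label{joint}
\prod_{uv:\ \omega_{uv}=1}\big(e^{J(\xi_u,\xi_v)}-1\big)1_{s_u=s_v}.
\end{equation}
\textit{Clusters} are the components of the graph of open edges, and $u\leftrightarrow v$ means that $u,v$ lie in one cluster. Given $Z=(\xi,\omega)$, the clusters carry independent fair signs. A vertex with $\xi_v=0$ has no open edge. We use the same letter for a measure and for this extension of it.

Summing second differences, separately for $ss'=1$ and $ss'=-1$, gives
\begin{equation}\label{cone}
-\beta f(sx-s'y)=-\beta f(x)-\beta f(y)+\sum_{i,j\geq1}(c^-_{ij}+c^+_{ij}ss')1_{x\geq i}1_{y\geq j},
\end{equation}
where $c^\pm_{ij}=\frac\beta2(f''(i-j)\pm f''(i+j-1))$. These numbers are nonnegative by (A1). In particular, $J(x,y)=2\sum_{i\leq x,\,j\leq y}c^+_{ij}$ is nonnegative and increasing.

The coordinates of $Z$ are indexed by $V\cup E$. Call a set of indices \textit{closed} if it contains the endpoints of each of its edges.

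\begin{Lemma}
Let $A$ and $A\cup\{i\}$ be closed. Then the law of $Z_i$ given $Z_A=z$ is stochastically increasing in $z$, among values $z$ of positive probability.
\end{Lemma}

\begin{proof}
Let $i\notin A$. By \eqref{joint} and \eqref{cone}, the conditional law of all the signs and of the remaining $\xi_v$ has the form in Lemma~2. Replacing $z$ by $z'\geq z$ adds further terms of \eqref{cone} to the exponent and brings further factors $1_{s_u=s_v}=(1+s_us_v)/2$. Thus it multiplies the weights by a function from $\mathcal{C}$, and by Lemma~2 the expectation of every function from $\mathcal{C}$ can only grow. If $i$ is a vertex, apply this to $1_{\xi_i\geq j}$. If $i=uv$ is an edge, the probability that it is open is $1-e^{-J(z_u,z_v)}$ times the expectation of $(1+s_us_v)/2$, and both factors increase.
\hfill $\Box$
\end{proof}

List the indices so that each edge comes after its endpoints. The \textit{sequential rule} generates $Z$ from independent uniform numbers $U_1,U_2,\dots$ by taking the $r$-th coordinate to be the $U_r$-quantile of its law given the earlier ones. By Lemma~4, the result is increasing in the $U_r$ and in any initial values that we prescribe. Hence $\E[g|Z_A]$ is increasing for increasing $g$ and closed $A$. By Harris' inequality, $Z$ is \textit{associated}: increasing functions of $Z$ have nonnegative covariance.

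An \textit{exploration} reveals coordinates of $Z$ one by one, an edge only after its endpoints. The next index and the decision to stop depend only on the values seen so far. Let $\rev(i)$ be the probability that $i$ is revealed.

\begin{Lemma}
Let $g,h$ be $\{0,1\}$-valued functions of $Z$, where $g$ is increasing and $h$ is determined by an exploration. Then
$$
\Cov(g,h)\leq2\sum_i\rev(i)\Cov(g,Z_i).
$$
\end{Lemma}

\begin{proof}
Let $\tau$ be the number of revealed coordinates, and continue the exploration after $\tau$ through all $N=|V|+|E|$ indices. Generate $Z$ from $U_1,\dots,U_N$ by the sequential rule along the resulting list $i_1,\dots,i_N$. Both $i_r$ and the event $\{\tau\geq r\}$ are determined by $U_1,\dots,U_{r-1}$.

Let $U'$ be an independent copy of $U$. For $0\leq r\leq N$ generate $Y^r$ along the same list, using at step $j$ the number $U_j$ if $r<j\leq\tau$, and $U'_j$ otherwise. Given $U_1,\dots,U_r$, the law of $Y^r$ is $\mu$. Indeed, each step applies a fresh uniform number to an index selected beforehand, so the $\mu$-probability of a fixed outcome, given the values generated so far, is a martingale. Moreover, $h(Y^0)=h(Z)$, the vector $Y^N$ is independent of $Z$, and $Y^r=Y^{r-1}$ for $r>\tau$. Therefore
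$$
\Cov(g,h)=\E\big[h(Z)(g(Y^0)-g(Y^N))\big]\leq\sum_r\E\big[1_{\tau\geq r}|g(Y^{r-1})-g(Y^r)|\big].
$$

Condition on $U_1,\dots,U_{r-1}$ such that $\tau\geq r$, and write $i=i_r$, $Y=Y^{r-1}$, $Y'=Y^r$. Both vectors have law $\mu$, and they use the same numbers except at step $r$. So they are ordered, and they coincide if $Y_i=Y'_i$. Hence
\begin{equation}\label{hyb}
|g(Y)-g(Y')|\leq g(Y)Y_i+g(Y')Y'_i-g(Y)Y'_i-g(Y')Y_i.
\end{equation}
Given all of $U$, both vectors increase with $U'$, and Harris' inequality yields
$$
\E[g(Y)Y'_i|U]\geq\E[g(Y)|U]\,\E[Y'_i|U],\qquad
\E[g(Y')Y_i|U]\geq\E[g(Y')|U]\,\E[Y_i|U].
$$
In the first product, $\E[Y'_i|U]=\mu(Z_i)$. In the second, $\E[Y_i|U]$ depends only on $U_1,\dots,U_r$, given which $g(Y')$ has mean $\mu(g)$. Thus both subtracted terms in \eqref{hyb} have mean at least $\mu(g)\mu(Z_i)$, and the mean of the right hand side is at most $2\Cov(g,Z_i)$. It remains to sum over $r$.
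\hfill $\Box$
\end{proof}

We now compare $\pi^*$ with a measure that has one more value on each side and a weak quadratic potential. Put $L=M+1$, and for $\lambda\in[0,1]$ let $\mu_\lambda$ be the measure with
$$
\rho(x)=\exp\big(-\lambda\kappa x^2-(1-\lambda)1_{x=L}\big).
$$
Choose $b=b(f,m,\beta,\Delta)>0$ such that every value of $\sigma_v$ has probability at least $b$ given the other values, under $\pi^*$ and under $\mu_\lambda$ for all $\lambda,\kappa\in[0,1]$. Then fix $\kappa=b/(2L^2)$.

\begin{Lemma}
For every increasing function $g$ of $Z$ we have $\pi^*(g)\leq\mu_0(g)$ and
$$
\frac{d}{d\lambda}\mu_\lambda(g)\geq c\sum_{i\in V\cup E}\Cov_{\mu_\lambda}(g,Z_i)\geq0.
$$
\end{Lemma}

\begin{proof}
The measure $\pi^*$ is $\mu_0$ conditioned on the decreasing event $\{\max_v\xi_v\leq M\}$, so the first claim follows from association.

Now work under $\mu_\lambda$ and put $c_v=\Cov(g,1_{\xi_v=L})\geq0$. Since $\E[g|\xi_v]$ is increasing,
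$\E[g|\xi_v]-\E g\leq\E[g|\xi_v=L]-\E g\leq c_v/b$. Multiplying by $\xi_v$ or $\xi_v^2$ and averaging, we get
$$
\Cov(g,\xi_v)\leq Lc_v/b,\qquad\Cov(g,\xi_v^2)\leq L^2c_v/b.
$$
Hence the derivative, which equals $\sum_v(c_v-\kappa\Cov(g,\xi_v^2))$, is at least $\frac12\sum_vc_v$.

For an edge $uv$ let $O=\{\xi_u=\xi_v=0\}$. The increasing function $\E[g|\xi_u,\xi_v,\omega_{uv}]$ is smallest on $O$, so
$$
\Cov(g,\omega_{uv})=\E[(\E g-g)(1-\omega_{uv})]\leq\E g-\E[g|O]=\frac{\Cov(g,1-1_O)}{\mu_\lambda(O)}.
$$
The function $\xi_u+\xi_v-(1-1_O)$ is increasing and $\mu_\lambda(O)\geq b^2$. So the last expression is at most $b^{-2}\Cov(g,\xi_u+\xi_v)\leq Lb^{-3}(c_u+c_v)$. Altogether, $\sum_i\Cov(g,Z_i)\leq(\Delta+1)Lb^{-3}\sum_vc_v$.
\hfill $\Box$
\end{proof}

The next lemma is where the parity of $m$ is essential: the quadratic potential has to be centred at an attribute value.

\begin{Lemma}
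For every $a\in[0,\infty)^V$,
$$
\sum_{u,v}a_ua_v\,\mu_1(u\leftrightarrow v)\leq\Big(1+\frac1{2\kappa}\Big)\|a\|_2^2.
$$
\end{Lemma}

\begin{proof}
For $x\in\mathbb{R}^V$ let $\Theta(x)=\sum_{\sigma\in\mathbb{Z}^V}e^{-\beta H(\sigma)-\kappa\|\sigma-x\|^2}$. By (A2), $e^{-\beta H(\sigma)}=\int e^{{\rm i}\theta\cdot\sigma}dQ(\theta)$ for a probability measure $Q$. Poisson summation gives
$$
\Theta(x)=\Big(\frac\pi\kappa\Big)^{n/2}\int\sum_{\eta\in\theta+2\pi\mathbb{Z}^V}e^{{\rm i}\eta\cdot x}e^{-\|\eta\|^2/(4\kappa)}\,dQ(\theta)\leq\Theta(0).
$$
For the probability measure $\nu\propto e^{-\beta H(\sigma)-\kappa\|\sigma\|^2}$ on $\mathbb{Z}^V$ this says that $\nu(e^{2\kappa x\cdot\sigma})\leq e^{\kappa\|x\|^2}$. Expanding at $x=0$, we obtain $\nu((a\cdot\sigma)^2)\leq\|a\|^2/(2\kappa)$.

Let $\nu_K$ be $\nu$ conditioned on $\{\max_v\xi_v\leq K\}$, so that $\nu_L=\mu_1$. The number $\nu_K(\sigma_u\sigma_v)=\nu_K(\xi_u\xi_v1_{u\leftrightarrow v})$ is nonnegative, and by association it increases with $K$. Hence $\mu_1(u\leftrightarrow v)\leq1_{u=v}+\nu(\sigma_u\sigma_v)$, and the lemma follows.
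\hfill $\Box$
\end{proof}

Put $\chi=(\Delta+1)^2(1+1/(2\kappa))$. Lemmas 5 and 6 turn bounds on means under $\mu_1$ into exponential tails under $\pi^*$.

\begin{Lemma}
For each $y\in V$ fix sets $I_y\subset V_y\subset V$. Let $D_y$ consist of $I_y$ and all vertices joined to it by open paths inside $V_y$. Suppose that $\sum_y\mu_1(x\in D_y)\leq\chi$ for every vertex $x$. Then for $X\subset V$ the number $N_X$ of those $y$ for which $D_y$ meets $X$ satisfies
$$
\pi^*(N_X\geq k)\leq e^{-\alpha(k-\chi|X|)},
$$
where $\alpha>0$ depends only on $f,m,\beta,\Delta$.
\end{Lemma}

\begin{proof}
By Lemma~6 the hypothesis holds for every $\mu_\lambda$. The set $D_y$ can be found by an exploration that reveals only the edges touching $D_y$ and their endpoints. For any index $i$, the sum of $\rev(i)$ over these $n$ explorations is at most $(\Delta+1)\chi$. Apply Lemma~5 under $\mu_\lambda$ with $g=1_{N_X\geq k}$ and $h=1_{D_y\cap X\neq\emptyset}$, and sum over $y$. Since $\mu_\lambda(N_X)\leq\chi|X|$, we get
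$$
(k-\chi|X|)\mu_\lambda(g)\leq\Cov(g,N_X)\leq2(\Delta+1)\chi\sum_i\Cov(g,Z_i)\leq\frac1\alpha\,\frac{d}{d\lambda}\mu_\lambda(g),
$$
where the last step is Lemma~6. Integrate over $[0,1]$ and use $\mu_1(g)\leq1$ and $\pi^*(g)\leq\mu_0(g)$.
\hfill $\Box$
\end{proof}

Lemma~7 bounds the size of the cluster only on average over vertices, and this does not exclude clusters of polynomial size. We show instead that the clusters have logarithmic tree-depth (see \cite{NO} for this notion). They can then be reversed across small cuts, in the spirit of the cutwidth bound of \cite{BKMP}.

\begin{Lemma}
Let $\Lambda=(2e^{\beta f(2M)})^\Delta$. If $\phi(-\sigma)=-\phi(\sigma)$ on $\Omega$, then for every integer $k\geq1$
$$
\E\phi^2\leq ne^{-\alpha(k-\chi)}\max\phi^2+b^{-1}n^2\Lambda^k\mathcal{E}(\phi).
$$
\end{Lemma}

\begin{proof}
Let $\mathcal{N}[x]$ be the set consisting of $x$ and its neighbours. Let $K(x,y)$ be the $\mu_1$-probability that some cluster meets both $\mathcal{N}[x]$ and $\mathcal{N}[y]$. For $X\subset V$, Lemma~7 with $a=\sum_{x\in X}1_{\mathcal{N}[x]}$ gives $\sum_{x,y\in X}K(x,y)\leq\chi|X|$. Thus every nonempty $X$ contains a vertex $x$ with $\sum_{y\in X}K(x,y)\leq\chi$. Removing such vertices one after another, we obtain a deterministic order of $V$ with
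$$
\sum_{y\geq x}K(x,y)\leq\chi\qquad\mbox{for all }x.
$$
Take $V_y=\{x:x\leq y\}$ and $I_y=\mathcal{N}[y]\cap V_y$ in Lemma~8. Its hypothesis holds because $\mu_1(x\in D_y)\leq K(x,y)1_{y\geq x}$. Let $R(v)=\{y:v\in D_y\}$. The event $\mathcal{G}$ that $|R(v)|\leq k$ for all $v$ then satisfies
\begin{equation}\label{good}
1-\pi^*(\mathcal{G})\leq ne^{-\alpha(k-\chi)}.
\end{equation}
Note that whether $y\in R(v)$ depends only on the edges with both ends smaller than $y$, since $I_y$ already contains all smaller neighbours of $y$.

Let $T_y\subset D_y$ be the cluster of $y$ in the open graph restricted to $V_y$. Any two of the sets $T_y$ are nested or disjoint. So there is a list of the vertices, chosen as a function of $\omega$, in which each $T_y$ is an interval. Let $W_v$ be the set of vertices listed before $v$, and let $\sigma^v$ be $\sigma$ with the signs on $W_v$ reversed. We claim that
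\begin{equation}\label{cong}
\pi^*(\mathcal{G},\ \sigma^v=\tau)\leq\Lambda^k\pi^*(\tau)\qquad\mbox{for all }v\in V,\ \tau\in\Omega.
\end{equation}

Suppose that an open edge $xy$ with $x<y$ has exactly one end in $W_v$. Both its ends lie in the interval $T_y$, so $v\in T_y$ and $y\in R(v)$. Now map $(\xi,s,\omega)\in\mathcal{G}$ to $(\xi,s',\omega')$, where $s'$ is $s$ reversed on $W_v$, and $\omega'$ is obtained by closing all edges whose larger end is in $R(v)$. By what we have just seen, $s'$ is constant on the clusters of $\omega'$. At most $\Delta k$ edges were closed and $J\leq\beta f(2M)$. Hence, by \eqref{joint}, the probability of a triple is at most $e^{\beta f(2M)\Delta k}$ times that of its image.

Each image has at most $2^{\Delta k}$ preimages. To see this, recover $\omega$ from $\omega'$ by going through the vertices $y$ in increasing order. On reaching $y$ we know $\omega$ on the edges with both ends smaller than $y$, so we know whether $y\in R(v)$. If $y\notin R(v)$, the edges with larger end $y$ have the same state in $\omega$ and $\omega'$. If $y\in R(v)$, which happens at most $k$ times, they have at most $2^\Delta$ possible states. Finally, $\omega$ determines $W_v$ and hence $s$. This proves \eqref{cong}.

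Let $\nabla_v\phi$ be the change of $\phi$ when $\sigma_v$ is replaced by $-\sigma_v$. Then $-2\phi(\sigma)=\sum_v\nabla_v\phi(\sigma^v)$. By the Cauchy--Schwarz inequality and \eqref{cong},
$$
4\E[\phi^21_{\mathcal{G}}]\leq n\Lambda^k\sum_v\E(\nabla_v\phi)^2\leq n\Lambda^k\cdot\frac{2n}{b}\,\mathcal{E}(\phi).
$$
Together with \eqref{good}, this proves the lemma.
\hfill $\Box$
\end{proof}

It remains to pass from the single function $F$ to total variation.

\begin{Lemma}
For every $t$ we have $\bar d_t\leq\sqrt{2n\Var(P^tF)}$.
\end{Lemma}

\begin{proof}
Number the vertices $1,\dots,n$, draw $\sigma$ from $\pi^*$, and let $\nu_i=\pi^*(\cdot\,|\,\sigma_1,\dots,\sigma_i)P^t$. Then $\nu_0=\pi^*$ and $\nu_n=P^t(\sigma,\cdot)$. Define $\nu'_i$ like $\nu_i$, with $\sigma_i$ replaced by a copy that is conditionally independent of it given $\sigma_1,\dots,\sigma_{i-1}$. The average of $\nu'_i$ over this copy is $\nu_{i-1}$. By Lemma~1, the measures $\nu_i$ and $\nu'_i$ are stochastically ordered, so \eqref{tv} gives
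$$
\E\|\nu_i-\nu_{i-1}\|_{TV}\leq\E|\nu_i(F)-\nu'_i(F)|\leq\sqrt{2\E(\nu_i(F)-\nu_{i-1}(F))^2}.
$$
The sequence $\nu_i(F)$ is a martingale ending at $P^tF(\sigma)$. Sum over $i$ and apply the Cauchy--Schwarz inequality.
\hfill $\Box$
\end{proof}

Now let $\phi=P^tF$. This function is odd and $|\phi|\leq Mn$. Since $(1-x)x^{2t}\leq1/t$ on $[0,1]$, we also have $\mathcal{E}(\phi)\leq M^2n^2/t$. Take
$$
k=\big\lceil\chi+\alpha^{-1}\ln(4M^2n^4/\varepsilon^2)\big\rceil,\qquad
t=\big\lceil4M^2n^5\Lambda^k/(b\varepsilon^2)\big\rceil\leq(n/\varepsilon)^C.
$$
Lemma~9 gives $\Var\phi\leq\varepsilon^2/(2n)$, and Lemma~10 gives $\bar d_t\leq\varepsilon$. Theorem~1 is proved.
\hfill $\Box$
\end{proof}

A typical start can be found by the dynamics itself, if the network is built gradually.

\begin{col}
Let $m$ be odd. Start from independent uniform values and add the edges of $G$ one at a time. After each addition, make $(n/\varepsilon)^C$ steps of the Glauber dynamics on the current graph. The law of the result is within $\varepsilon$ of $\pi^*$ in total variation.
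\end{col}

\begin{proof}
Consecutive Gibbs distributions satisfy $\pi^*_{j-1}\leq e^{\beta f(2M)}\pi^*_j$. So stage $j$ adds at most $e^{\beta f(2M)}\bar d_t$ to the error, where $\bar d_t$ refers to the $j$-th graph. There are at most $\Delta n$ stages, and Theorem~1 applies to each of them.
\hfill $\Box$
\end{proof}

We turn to the worst start. Let $\partial A$ be the set of edges with exactly one end in $A\subset V$. For $0<\delta<1$ put
$$
w_\delta(G)=\min\{|A|:\ A\neq\emptyset,\ |\partial A|\leq\delta|A|\}.
$$
Informally, $w_\delta$ is the size of the smallest droplet of the middle value that can survive in a configuration stuck at another value.

\begin{Theorem}
Let $m\geq3$ be odd, and let $G$ be connected with degrees at most $\Delta$.

(i) For every $\beta>0$ there are $\delta\in(0,1)$ and $C$, independent of $G$, such that if $G$ is vertex-transitive, then
$$
t_{mix}\leq n^Ce^{Cw_\delta(G)}.
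$$

(ii) For every $\delta\in(0,1)$ there is $\beta_0$, independent of $G$, such that for $\beta\geq\beta_0$
$$
t_{mix}\geq e^{w_\delta(G)}.
$$
\end{Theorem}

\begin{proof}
(i) Put $\delta=\min(1/2,\ \alpha b^2/(8M))$ and $w=w_\delta(G)$. For an increasing function $g$ on $\Omega$, let $\osc_Ag(\sigma)$ be the difference between the largest and the smallest value of $g$ as $\sigma$ is varied on $A$. Put $\Gamma(g)=\sum_v\E\osc_vg$. Raise the values on $A$ from $-M$ to $M$ one at a time. Each pattern on $A$ that we meet has conditional probability at least $b^{|A|}$, so
\begin{equation}\label{osc}
\E\osc_Ag\leq b^{-|A|}\sum_{v\in A}\E\osc_vg.
\end{equation}
Also, if $h$ is an increasing function of a single variable $\sigma_v$ whose values all have probability at least $b$, then
\begin{equation}\label{one}
\Cov(h,\sigma_v)\geq b^2(\max h-\min h).
\end{equation}

The following lemma says that an increasing density which is almost unchanged by single updates has almost no bias.

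\begin{Lemma}
If $g\geq0$ is increasing on $\Omega$ and $\E g=1$, then
$$
\E[gF]\leq\frac1{16}+n^Ce^{Cw}\Gamma(g).
$$
\end{Lemma}

\begin{proof}
We bound $\E[gF]$ by $\Ent g$, and then $\Ent g$ by a small multiple of $\E[gF]$, in both cases up to multiples of $\Gamma(g)$.

By transitivity, $\sum_y\mu_1(x\leftrightarrow y)$ does not depend on $x$, and by Lemma~7 with $a\equiv1$ it is at most $\chi$. So Lemma~8 applies with $D_y$ equal to the cluster of $y$. Let $k=\lceil C\ln n\rceil$ with $C$ large, and let $S$ be the number of vertices in clusters of size greater than $k$. If $S=j>0$, then $j>k$ and $N_X=j$ for some set $X$ with $|X|\leq j/k$. Hence
$$
\pi^*(S=j)\leq(n+1)^{j/k}e^{-\alpha j(1-\chi/k)}\leq e^{-\alpha j/2},
$$
and so $\ln\E e^{\alpha S/4}\leq ne^{-\alpha k/4}\leq\alpha/(128M)$. By Lemma~3(c), the contribution of the large clusters to $\E[gF]$ is at most
$$
M\,\E[gS]\leq\frac{4M}\alpha\Ent g+\frac1{32}.
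$$
For the small clusters, note that reversing the sign of $D_v$ preserves the joint law. Therefore $\E[g\sigma_v1_{|D_v|\leq k}]\leq M\sum_A\E\osc_Ag$, where $A$ runs over the connected sets of at most $k$ vertices that contain $v$. By \eqref{osc}, this is at most $M(\Delta+1)^{2k}b^{-k}\Gamma(g)$. Summing over $v$, we obtain
\begin{equation}\label{first}
\E[gF]\leq\frac{4M}\alpha\Ent g+\frac1{32}+n^C\Gamma(g).
\end{equation}

Next we cut $G$ into small pieces. Let $A$ attain the minimum in the definition of $w$, and let $A'$ consist of the vertices of $A$ with a neighbour outside $A$, so that $|A'|\leq\delta|A|$. Take independent uniform automorphisms $\gamma_1,\gamma_2,\dots$ of $G$. Label each vertex $v$ by the first $j$ with $v\in\gamma_jA$, and put $v$ into the set $B$ if $v\in\gamma_jA'$ for this $j$. By transitivity, this happens with probability $|A'|/|A|\leq\delta$. Of two neighbours with different labels, the one with the smaller label is in $B$. So the components of $G-B$ have at most $w$ vertices. The numbers $\E[g\sigma_v]=\Cov(g,\sigma_v)$ are nonnegative by Lemma~1, so we can fix an outcome $B$ with
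$$
\sum_{v\in B}\Cov(g,\sigma_v)\leq\delta\,\E[gF].
$$

Given $\sigma_B$, the components of $G-B$ are independent. By Lemma~3(b),(d) and \eqref{osc},
$$
\E\Ent(g|\sigma_B)\leq b^{-w}\Gamma(g).
$$
Let $v_1,v_2,\dots$ be the vertices of $B$, let $\mathcal{F}_i$ be generated by the values at the first $i$ of them, and let $g_i=\E[g|\mathcal{F}_i]$. This function is increasing. By Lemma~3(d) and \eqref{one},
$$
\E\Ent(g_i|\mathcal{F}_{i-1})\leq b^{-2}\E\Cov(g,\sigma_{v_i}|\mathcal{F}_{i-1})\leq b^{-2}\Cov(g,\sigma_{v_i}).
$$
The last inequality holds because $g_{i-1}$ and $\E[\sigma_{v_i}|\mathcal{F}_{i-1}]$ have nonnegative covariance by Lemma~1. Adding these bounds with the help of Lemma~3(a), we get
\begin{equation}\label{second}
\Ent g\leq b^{-2}\delta\,\E[gF]+b^{-w}\Gamma(g).
\end{equation}
Insert \eqref{second} into \eqref{first}. By the choice of $\delta$, the coefficient of $\E[gF]$ on the right is at most $1/2$, and the lemma follows.
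\hfill $\Box$
\end{proof}

Let $g_t(\sigma)=P^t(\hat M,\sigma)/\pi^*(\sigma)$. By reversibility it equals $P^t(\sigma,\hat M)/\pi^*(\hat M)$, so it is increasing. For $a_t=\E[g_tF]=P^tF(\hat M)$, inequality \eqref{one} gives
$$
a_t-a_{t+1}=\frac1n\sum_v\E\Cov(g_t,\sigma_v\,|\,\sigma_{V\setminus\{v\}})\geq\frac{b^2}n\Gamma(g_t).
$$
By Lemma~11, as long as $a_t>1/8$ each step lowers $a_t$ by at least $n^{-C}e^{-Cw}$. Since $a_0=Mn$, we have $a_T\leq1/8$ for some $T\leq n^Ce^{Cw}$. In the monotone coupling, the expected difference of $F$ between the chains started from $\hat M$ and $-\hat M$ is $2a_T$. Hence
\begin{equation}\label{coal}
\mathbb{P}(\mbox{these two chains differ at time }T)\leq1/4.
\end{equation}
All other chains lie between these two, so $t_{mix}\leq T$.

\smallskip
(ii) Write $w=w_\delta(G)$, and note that $w\geq2$. Choose $\beta_0$ so that for $\beta\geq\beta_0$
$$
q:=(\Delta+1)^2me^{-\beta f(1)\delta}\leq e^{-2\Delta}/(24\Delta).
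$$
Let $\Omega'$ be the set of configurations in which all connected components of $\{v:\sigma_v\neq M\}$ have fewer than $w$ vertices, and let $\nu=\pi^*(\cdot\,|\,\Omega')$. Setting such a component $A$ to $M$ keeps the configuration in $\Omega'$ and lowers the energy by at least $f(1)\delta|A|$. Therefore, under $\nu$, a given vertex lies in a component of size at least $j\geq1$ with probability at most $\sum_{i\geq j}q^i\leq2q^j$. In particular, $\nu(\sigma_v=M)\geq3/4$. By symmetry $\pi^*(\sigma_v=M)\leq1/2$, so $\pi^*(\Omega')\leq2/3$.

An update at $v$ can lead out of $\Omega'$ only if a neighbour of $v$ lies in a component of size at least $j=\lceil(w-1)/\Delta\rceil\geq w/(2\Delta)$. So the chain started from $\nu$ leaves $\Omega'$ in one step with probability at most $2\Delta q^j\leq e^{-w}/12$. The law of this chain, killed on leaving $\Omega'$, stays pointwise below $\nu$, so the same bound holds at each later step. Its distance from $\pi^*$ at time $t$ is thus at least $1/3-te^{-w}/12$, which exceeds $1/4$ for $t<e^w$.
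\hfill $\Box$
\end{proof}

Part (ii) shows that on expanders the typical start in Theorem~1 cannot be replaced by an arbitrary one. The parity assumption and the dependence of the exponent on $\beta$ cannot be removed either.

\begin{Theorem}
Let $\Delta=3$ and let $\beta$ be large enough.

(i) If $m$ is even, there are arbitrarily large graphs with $t_{typ}(1/4)\geq e^{n}$.

(ii) If $m\geq3$ is odd, there are arbitrarily large graphs with $t_{typ}(1/4)\geq n^{c_0\beta}$, where $c_0>0$ depends only on $f$ and $m$.
\end{Theorem}

\begin{proof}
There is $h>0$ such that for all large even $k$ some cubic graph $G_k$ on $k$ vertices has $|\partial A|\geq h|A|$ whenever $|A|\leq k/2$, see \cite{HLW}. On $G_k$, let $\Omega_j$ be the set of configurations in which more than half of the vertices have value $j$, and let $\Omega_*$ be the set of the remaining configurations. Since $k$ is even, the dynamics can leave $\Omega_j$ only through $\Omega_*$. A configuration in $\Omega_*$ has at least $hk/2$ edges with different values at their ends. Hence
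$$
\pi^*(\Omega_*)\leq q^k\pi^*(\hat M),\qquad q=me^{-\beta f(1)h/2}.
$$
For $j\neq0$ we have $\pi^*(\Omega_j)=\pi^*(\Omega_{-j})\leq1/2$.

(i) For even $m$ there is no value $0$. The stationary chain stays in one set $\Omega_j$ up to time $t$ with probability at least $1-(t+1)q^k$. So $\bar d_t\geq1/2-(t+1)q^k$, and it suffices to have $q<e^{-2}$.

(ii) Take $3m^k$ disjoint copies of $G_k$, so that $n=3km^k$. On one copy $\pi^*(\hat M)\geq m^{-k}$, so with probability at least $1-e^{-3}>0.9$ some copy starts from $\hat M$. By stationarity, at any given time this copy is in $\Omega_*$ with probability at most $\pi^*(\Omega_*)/\pi^*(\hat M)\leq q^k$. Hence $\bar d_t\geq0.9(1/2-tq^k)$ whenever $tq^k\leq1/2$, and
$$
t_{typ}(1/4)\geq q^{-k}/5=n^{(1+o(1))\ln(1/q)/\ln m}.
$$
The number $\ln(1/q)$ grows linearly in $\beta$.
\hfill $\Box$
\end{proof}

\noindent
\textbf{Remark} We have not proved Theorem~2(i) without transitivity. The main difficulty is that Lemma~11 needs a bound on the mean cluster size at every vertex, whereas Lemma~7 gives only an average. We also do not know whether the constant configuration at the middle value is always a good start, or whether another chain can replace the Glauber dynamics for even $m\geq4$.

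\section{Simulations}

\subsection{Monotone perfect Markov Chain Monte Carlo}

The perfect simulation of \cite{AIM} is coupling from the past \cite{PW} for the monotone coupling. Up to a constant factor, its number of steps is distributed as the time $T_*$ at which the chains from $\hat M$ and $-\hat M$ meet. Theorem~2 tells exactly when it is efficient at all temperatures.

\begin{col}
Let $m\geq3$ be odd. For a family of connected vertex-transitive graphs of bounded degree, the following are equivalent:
\begin{enumerate}
\item for every $\beta>0$, the mean $\E T_*$ is bounded by a polynomial in $n$;
\item for every $\beta>0$, the mixing time $t_{mix}$ is bounded by a polynomial in $n$;
\item for every $\delta\in(0,1)$, we have $w_\delta(G)=O(\log n)$.
\end{enumerate}
\end{col}

\begin{proof}
By Markov's inequality $t_{mix}\leq\lceil4\E T_*\rceil$, so 1 implies 2. Theorem~2(ii) shows that 2 implies 3. Finally, by \eqref{coal} each block of $T\leq n^Ce^{Cw_\delta(G)}$ steps merges all the chains with probability at least $3/4$, independently of the other blocks. So $\E T_*\leq4T/3$, and 3 implies 1.
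\hfill $\Box$
\end{proof}

\subsection{Examples}

On tori of a fixed dimension, $w_\delta$ is bounded for each $\delta$. The same holds for the standard Cayley graphs of the lamplighter groups $\mathbb{Z}_2\wr\mathbb{Z}_r$, although their balls grow exponentially. Indeed, confining the walker and the lit lamps to an interval of length $\ell$ gives a set with $|\partial A|/|A|\leq2/\ell$. On these graphs, perfect simulation of the SOS and quadratic models with odd $m$ takes polynomial time at every temperature.

The borderline is seen on the product of a cycle with a vertex-transitive expander on $r$ vertices. For small fixed $\delta$, the quantity $w_\delta$ is of order $r$. Thus perfect simulation is polynomial at all temperatures if and only if $r=O(\log n)$.

The attribute in the AddHealth experiment of \cite{AIM} has six values, so our positive results do not cover it. With five or seven values, Theorem~1 and Corollary~1 apply. We have made no numerical experiments, and the exponents given by our proofs are far too large to serve as stopping rules.

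\begin{thebibliography}{99}

\bibitem{AIM} Avrachenkov, K., Iskhakov, L., Mironov, M.: On mixing in pairwise Markov random fields with application to social networks. arXiv preprint (November 2016)

\bibitem{BKMP} Berger, N., Kenyon, C., Mossel, E., Peres, Y.: Glauber dynamics on trees and hyperbolic graphs. Probab. Theory Relat. Fields 131 (2005)

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)

\bibitem{BEF} Bricmont, J., El Mellouki, A., Fr\"ohlich, J.: Random surfaces in statistical mechanics: roughening, rounding, wetting. J. Stat. Phys. 42 (1986)

\bibitem{CLV} Chen, Z., Liu, K., Vigoda, E.: Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. arXiv:2011.02075

\bibitem{DRT} Duminil-Copin, H., Raoufi, A., Tassion, V.: Sharp phase transition for the random-cluster and Potts models via decision trees. Ann. of Math. 189 (2019)

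\bibitem{ES} Edwards, R.G., Sokal, A.D.: Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. Phys. Rev. D 38 (1988)

\bibitem{EEGP} El Alaoui, A., Eldan, R., Gheissari, R., Piana, A.: Fast relaxation of the random field Ising dynamics. arXiv:2311.06171

\bibitem{vEL} van Engelenburg, D., Lis, M.: On the duality between height functions and continuous spin models. arXiv:2303.08596

\bibitem{FGZ} Feng, W., Guo, H., Zhang, Y.: An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197

\bibitem{FP} Fr\"ohlich, J., Park, Y.M.: Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. Comm. Math. Phys. 59 (1978)

\bibitem{GS26} Galanis, A., \v{S}tefankovi\v{c}, D.: Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416

\bibitem{GHM} Georgii, H.-O., H\"aggstr\"om, O., Maes, C.: The random geometry of equilibrium phases. In: Phase Transitions and Critical Phenomena, vol.~18. Academic Press (2001)

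\bibitem{GhS} Gheissari, R., Sinclair, A.: Low-temperature Ising dynamics with random initializations. In: Proceedings of STOC (2022)

\bibitem{Gin} Ginibre, J.: General formulation of Griffiths' inequalities. Comm. Math. Phys. 16 (1970)

\bibitem{HLW} Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006)

\bibitem{Hut} Hutchcroft, T.: New critical exponent inequalities for percolation and the random cluster model. arXiv:1901.10363

\bibitem{LO} Lammers, P., Ott, S.: Delocalisation and absolute-value-FKG in the solid-on-solid model. arXiv:2101.05139

\bibitem{MO} Martinelli, F., Olivieri, E.: Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case. Comm. Math. Phys. 161 (1994)

\bibitem{McS} McBryan, O.A., Spencer, T.: On the decay of correlations in $SO(n)$-symmetric ferromagnets. Comm. Math. Phys. 53 (1977)

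\bibitem{MP} Mihailescu, M., Peled, R.: Entropic repulsion to the middle layer. arXiv:2609.07578

\bibitem{MS} Mossel, E., Sly, A.: Exact thresholds for Ising--Gibbs samplers on general graphs. Ann. Probab. 41 (2013)

\bibitem{NO} Ne\v{s}et\v{r}il, J., Ossona de Mendez, P.: Sparsity: Graphs, Structures, and Algorithms. Springer (2012)

\bibitem{OSSS} O'Donnell, R., Saks, M., Schramm, O., Servedio, R.: Every decision tree has an influential variable. In: Proceedings of FOCS (2005)

\bibitem{PW} Propp, J.G., Wilson, D.B.: Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Struct. Algorithms 9 (1996)

\end{thebibliography}

\end{document}
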